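# The Cost of Learning an Arbitrary Population in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of competing with Thompson sampling under the true prior when nothing is known about the population. Each of $N$ users faces a $K$-armed Gaussian bandit for $H$ rounds. For fixed $K$ and $\eta>0$, and $H$ above a constant, our algorithm has regret at most $1+\eta$ times that of True-Prior Thompson sampling, plus $\widetilde O(H^{3/4}\sqrt N)$. The population is unrestricted. The users may even be an arbitrary fixed sequence, with their empirical distribution as the true prior. For $N\ge\sqrt H$ the additive term is optimal up to logarithms, already for two arms, i.i.d. users, and any constant in place of $1+\eta$. Transfer therefore becomes effective at about $\sqrt H$ users for every fixed number of arms.

## 1 Introduction

A recommender or clinical decision aid can use early users to learn how later users tend to respond. Mukherjee et al. [2026] study this problem without a parametric population model, and compare the learner with Thompson sampling under the true prior (TP-TS). Their bound has the form $KN+H^2\sum_n\varepsilon_n$. It assumes that the population density is learned at rate $\varepsilon_n$ and that conditioning is stable. We ask what the cost is when all assumptions on the population are removed.

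A variant of their dietary example suggests the answer. Suppose that two plans have almost equal effects, and that a hidden metabolic type determines both the overall response level and the slightly better plan. A session of $H$ rewards resolves about $\sqrt H$ levels. The level thus acts as a context with $\sqrt H$ values, and TP-TS knows the best plan for each. The learner must instead solve $\sqrt H$ bandit problems of $N\sqrt H$ rounds each, which costs $H^{3/4}\sqrt N$.

With $K$ arms there are $H^{K/2}$ distinguishable mean vectors, so one might expect the exponent to grow with $K$. It does not. Under any prior, Thompson sampling rarely measures an inferior arm much more finely than is needed to discard it. Up to logarithms, it sees only a one-dimensional hidden context.

**Related work.** Multi-task regret is the criterion of Wan et al. [2021]. Most guarantees for learning a prior are parametric [Kveton et al., 2021, Basu et al., 2021, Bastani et al., 2022, Hong et al., 2022]. Peleg et al. [2022] give a multiplicative comparison with the true-prior algorithm for Gaussian priors. The general route is the $H^2$ total-variation sensitivity bound of Simchowitz et al. [2021]. Even at a parametric estimation rate, it improves on no sharing only after about $H^3$ users.

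Kwon et al. [2022] learn the optimal policy for finitely many latent types. Osadchiy et al. [2022] and Khodak et al. [2023] allow adversarial tasks and obtain regret bounds that depend on task similarity. Our fixed-sequence formulation follows Robbins [1951].

| Work | Population | Reference | Cost of learning |
|---|---|---|---|
| Hong et al. | Gaussian | Upper bound for TP-TS | $\widetilde O(\sqrt{NH})$ |
| Kwon et al. | $M$ types | Optimal policy | $\mathrm{poly}(K)+\mathrm{poly}(M,H)^{\min(M,H)}$ users |
| Mukherjee et al. | Log-Gaussian process | TP-TS | $O(KN+H^2\sum_n\varepsilon_n)$ |
| This paper | Arbitrary | $(1+\eta)\times$ TP-TS | $\widetilde\Theta(H^{3/4}\sqrt N)$ |

Table 1: Guarantees for learning shared structure. The last row has $K,\eta$ fixed and $N\ge\sqrt H$.

We use several known tools: the confidence-bound analysis of Thompson sampling [Russo and Van Roy, 2014], successive elimination [Even-Dar et al., 2006], the sequence form [von Stengel, 1996], and potential-based shaping [Ng et al., 1999]. Log-barrier updates and their small-loss guarantees come from Foster et al. [2016] and Wei and Luo [2018]. Our main lower bound embeds the usual binned construction for contextual bandits [Rigollet and Zeevi, 2010] in the reward level.

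**Contributions.**

- **Structure.** Under every prior, Thompson sampling has $\widetilde O(\sqrt H)$ effective states.
- **Algorithm.** We turn this fact into a guarantee for arbitrary user sequences, without estimating the population density.
- **Optimality.** We prove a matching lower bound in $N$ and $H$, and show that some exponential dependence on $K$ is necessary.

Section 2 gives the setting. Sections 3 and 4 construct the algorithm, Section 5 states the results, and Section 6 discusses their scope. The appendix contains the proofs.

## 2 Problem Setting

### 2.1 Environment and Interaction Protocol

User $i\in[N]$ has a context $x_i$ in a set of size $X$ and a mean vector $\mu_i\in[0,1]^K$, where $K\ge2$. Pulling arm $a$ returns $\mu_{i,a}$ plus independent $\mathcal N(0,1)$ noise. Each user receives $H$ pulls. The serving order is fixed in advance, and at most $D$ sessions are open at once. Sequential arrival has $D=1$. Recruiting $b$ users per round-robin sweep gives $D\le bH$.

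In the *i.i.d. environment*, the pairs $(x_i,\mu_i)$ are drawn from an arbitrary distribution $P$. In the *fixed-sequence environment*, they are chosen before play, and $P$ denotes their empirical distribution.

### 2.2 Observations

The learner knows $N,H,K,X,D$. It observes contexts and the rewards of its own pulls, and has no prior information about $P$.

### 2.3 Performance Metric

Write $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$. A *policy* $\pi$ is a randomised rule for one user that sees only its own actions and rewards. Its regret is $R(\pi,\mu)=\mathbb E\sum_{t\le H}\Delta_{A_t}$.

TP-TS starts from the prior $P(\cdot\mid x)$ and, at each step, pulls a maximiser of a posterior sample. Ties may be broken by any fixed rule, possibly randomised. Let $R_{\rm TS}(P)$ be its regret averaged over $(x,\mu)\sim P$. Let $\mathrm{BR}$ be the learner's expected regret summed over users. The multi-task regret is

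$$\mathrm{MTR}=\mathrm{BR}-N R_{\rm TS}(P).$$

### 2.4 Problem Statement

We seek the smallest bound on $\mathrm{BR}-(1+\eta)NR_{\rm TS}(P)$ that holds for all populations.

## 3 Method

We describe the method for $X=D=1$. Let $\eta$ be below a small absolute constant, and let $H\ge1/\eta$. For a large constant $C_1=C_1(K)$, put

$$L=C_1\log(NH),\quad \alpha=\eta^4/L,\quad \beta=\alpha/L,\quad h=\lceil\eta H\rceil,\quad H'=H-3h.$$

Powers of two may have negative exponents. Let $\kappa_*$ be the smallest power of two that is at least $5\sqrt{KL/h}$, and put $Q=16H\kappa_*^2$. The tuning parameter is a power of two $\kappa_0\in(\kappa_*,4N\kappa_*]$.

### 3.1 States and Excess Precision

The *state* $(m,y)$ of a policy records the count $m_a$ and average reward $y_a$ of each arm, with $y_a=0$ if $m_a=0$. A reward is *in range* if it lies in $[-\sqrt L,1+\sqrt L]$. We consider only states whose averages are in range.

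A *chain* is a sequence of distinct pulled arms $a_1,\dots,a_r$ such that

$$g_j:=y_{a_{j+1}}-y_{a_j}\ge40\sqrt{L/\min(m_{a_j},m_{a_{j+1}})}\qquad(j<r).$$

The *excess precision* of the state is

$$\omega(m,y)=\max_{\text{chains}}\ \prod_{j<r}\sqrt{m_{a_j}}\,g_j .$$

The empty product is allowed, so $\omega\ge1$. Each factor measures how much more finely an arm was measured than was needed to separate it from a better arm.

Partition counts into *classes*: $\{0\}$ and the nonempty integer sets $[(1+\beta)^k,(1+\beta)^{k+1})$. Let $\underline m_a$ be the least integer in the class of $m_a$. For $m_a>0$, partition the range of $y_a$ into intervals of length $\beta/\sqrt{\underline m_a}$. A *cell* specifies all classes and intervals. For a cell $c$, let $\omega(c)$ be the infimum of $\omega$ over $c$.

### 3.2 Guarded Runs

A policy under trial can have regret of order $H$. We limit this loss with an audit, whose rewards the policy never sees.

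**Audit.** The audit has phases $\kappa=1/2,1/4,\dots,\kappa_*$, and none if $\kappa_*\ge1$. Phase $\kappa$ pulls each surviving arm $\lceil16L/\kappa^2\rceil$ times. It eliminates arms whose phase average is more than $\kappa$ below the best. The whole audit uses at most $23KL/\kappa_*^2\le h$ pulls.

Set $\hat\Delta_a=\kappa$ if arm $a$ is eliminated in phase $\kappa$, and $\hat\Delta_a=0$ if it survives every phase. Let $\ell_\kappa$ be the best average in phase $\kappa$, minus $2\kappa$. For $\kappa\ge1$, set $\ell_\kappa=-\kappa$. We regard the audit's rewards as drawn in advance, although its phases are executed only on request.

**Free run.** A free run of $\pi$ carries a *level* $\kappa_t$, initially $\kappa_1=\kappa_0$. Let $c_t$ be the cell before step $t$. The next level $\kappa_{t+1}$ is the largest power of two not exceeding $\min\{\kappa_t,\kappa_0/\omega(c_t)\}$, raised to $\kappa_*$ if it is smaller. The *label* of the step is

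$$e_t=(c_t,\ \kappa_t,\ A_t,\ \text{count classes after the pull}).$$

The label determines $\kappa_{t+1}$ and is known before the reward $r_t$. The run ends after step $H'$, when the level reaches $\kappa_*$, or after an out-of-range reward.

**Guard.** A pair of count classes and a level $\kappa$ is *safe* if

$$\underline m_a\hat\Delta_a\le H\kappa/\eta\quad\text{for all }a.$$

This can be checked from the audit phases through $\kappa$. For a label $e$, let $\chi(e)$ indicate that the pair before the pull is safe. Let $\kappa'(e)$ be the next level if the pair after the pull is safe, and $\kappa_*$ otherwise.

A *guarded run* advances the audit through $\kappa_0$ and then follows the free run. After step $t$ it advances the audit through $\kappa'(e_t)$, and it *halts* if $\kappa'(e_t)=\kappa_*$. Counts increase and levels decrease, so it executes exactly those steps of the free run with $\chi(e_t)=1$.

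An *ordinary session* performs a guarded run and gives all remaining pulls to one arm. After a halt, this arm is a survivor of the audit. Otherwise it is the arm chosen by $\pi$ at a uniformly random step of the run.

### 3.3 Baseline and Costs

Total rewards can vary by order $H$ between users, whereas the regrets of interest are of order $\sqrt H$. We therefore subtract a baseline. A *measured session* has three parts.

1. Perform the first $h$ pulls of an ordinary session. Let $B$ be the arm used in a uniformly random one of them.
2. Pull $B$ another $h$ times, and call the average $Z$.
3. Start an independent ordinary session, truncated to $H-2h$ pulls.

The third part contains its entire guarded run. Using its audit, put $Z_\kappa=\max(Z,\ell_\kappa)$. For a label $e$ with level $\kappa$, write $\kappa'=\kappa'(e)$ and $\tau_e=H'-1-\sum_a\underline m_a$. Its cost in that run is

$$C(e)=\chi(e)\sum_{t:e_t=e}\Big[Z_\kappa-r_t-\tau_e(Z_{\kappa'}-Z_\kappa)+Q\Big(\frac1{\kappa'}-\frac1\kappa\Big)\Big].\tag{1}$$

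The term with $\tau_e$ compensates for changes of baseline. The last term pays for the audit.

## 4 Inference and Algorithm

### 4.1 Finite Representation

Let $\mathbb E_0^\pi$ denote expectation for a free run with all means zero. Define

$$w_\pi(e)=\mathbb E_0^\pi\sum_t\mathbf 1\{e_t=e\}\exp\Big(\tfrac12\sum_a m_ay_a^2\Big),$$

where $(m,y)$ is the state before step $t$. This vector does not depend on the users, and mixing policies averages it. Lemma 3 shows that it is bounded.

Let $\mathcal E$ be the set of labels with $w_\pi(e)>0$ for some $\pi$. For each $e\in\mathcal E$, choose a policy attaining at least half of $\sup_\pi w_\pi(e)$. Let $\pi^\circ$ be the uniform mixture of these policies. With $\zeta=1/(NH)$, let $\mathcal W$ be the closure of the set of vectors $(1-\zeta)w_\pi+\zeta w_{\pi^\circ}$. It is compact and convex, and

$$u_e/w_e\le2|\mathcal E|NH\qquad(u,w\in\mathcal W).\tag{2}$$

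By compactness, a fixed finite list of policies approximates every point of $\mathcal W$ within a factor $1\pm\alpha$ in each coordinate.

For a label of level $\kappa$, put $\theta_e=\alpha/(H\kappa)$. Let $\Psi(w)=-\sum_e\theta_e^{-1}\log w_e$, with Bregman divergence $D_\Psi$.

### 4.2 Algorithm

**Algorithm 1.** Start from $w_1=\arg\min_{\mathcal W}\Psi$. For each user $i$:

1. Take a listed policy $\pi_i$ that approximates $w_i$.
2. With probability $1-\eta$, run an ordinary session of $\pi_i$ and set $\hat c_i=0$.
3. Otherwise run a measured session and set $\hat c_{i,e}=C(e)/(\eta w_{i,e})$. Reset $\hat c_i=0$ if $|\theta_eC(e)|>\eta/2$ for some $e$.
4. Set $w_{i+1}=\arg\min_{w\in\mathcal W}\{\langle w,\hat c_i\rangle+D_\Psi(w,w_i)\}$.

For general $X$ and $D$, keep $D$ copies per context and assign each arriving user to the first idle copy for that context.

## 5 Theoretical Analysis

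**Scope of the analysis.** The bounds count every pull, including audits and baselines. They make no smoothness, separation, or contraction assumption.

**Theorem 1 (Upper bound).** *For each $K$ there is $C$ with the following property. For $\eta\in(0,1)$, $H\ge C/\eta$, and all $N,X,D$, one algorithm satisfies*

$$\mathrm{BR}\le(1+\eta)NR_{\rm TS}(P)+\Big(\frac{\log(NH)}{\eta}\Big)^{C}\min\big\{N\sqrt H,\ H^{3/4}\sqrt{XDN}\big\}$$

*in every i.i.d. environment and every fixed-sequence environment.*

**Theorem 2 (Lower bound).** *For each $\lambda\ge1$ there is $c>0$ with the following property. For all $K\ge2$, all $H,N,X$, and every algorithm and serving order, some i.i.d. population gives*

$$\mathrm{BR}\ge\lambda NR_{\rm TS}(P)+c\min\big\{N\sqrt H,\ H^{3/4}\sqrt{XN}\big\}.$$

For sequential arrival, the bounds agree in $N$, $H$, and $X$ up to logarithms. The rate exceeds the $\sqrt{NH}$ terms known for Gaussian populations by a factor $H^{1/4}$. The theorems also locate the threshold for multi-task regret itself, with no multiplicative slack.

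**Corollary 3 (Users needed for transfer).** *Fix $K$, take $X=D=1$, and let $H\to\infty$. If $N\le\sqrt H$, every algorithm has worst-case $\mathrm{MTR}=\Omega(N\sqrt H)$. If $N\ge\sqrt H\log^{C'}H$ for a suitable $C'(K)$, one algorithm has $\mathrm{MTR}=o(N\sqrt H)$ uniformly over all populations.*

The scale $N\sqrt H$ is the worst-case regret of a learner that shares nothing. The last result shows that the dependence on $K$ cannot be made polynomial.

**Proposition 4.** *There are absolute $c,C>0$ such that, for even $K\ge16$, $H\ge K^C$, and $N\le c2^{K/2}$, every algorithm has $\mathrm{MTR}\ge cN\sqrt H$ on some i.i.d. population. Here TP-TS breaks ties uniformly.*

## 6 Conclusion

Competing with True-Prior Thompson sampling does not require learning the population density. For a fixed number of arms, it is as hard as a contextual bandit with about $\sqrt H$ contexts.

**Scalability.** The logarithmic factors have exponents that grow with $K$. We give no running-time guarantee for Algorithm 1.

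**Scope of the results.** The matching upper bound has the factor $1+\eta$. For $N\gg\sqrt H$, we do not determine the minimax rate with $\eta=0$. The factor $\sqrt D$ is not shown to be necessary. The results make no claim about the regret of the two decision rules of Mukherjee et al. beyond the general lower bounds.

**Future work.** The main remaining questions are whether $\eta$ can be removed at the same rate, and whether a practical posterior-sampling rule attains it.

# Appendix

## A Notation

The symbol $O(\cdot)$ hides absolute constants, and $\lesssim$ hides a factor $(L/\eta)^{C(K)}$. A quantity is *negligible* if it is at most $(NHL)^{C(K)}e^{-L/4}$, where the exponent $C(K)$ does not depend on $C_1$. We choose $C_1$ so that negligible quantities are $O(1/N)$, $L\ge\max(K,2+\log H)$, and there are at most $L$ levels.

All costs in (1) have moments polynomial in $NHL$. By Cauchy–Schwarz, an event of probability $\mathrm{poly}(NHL)e^{-L/2}$ therefore contributes negligibly to their first two moments. This remains true after multiplication by the ratios in (2).

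## B Excess Precision

**Lemma 1 (Counting cells).** *For $J\ge1$, the number of cells with $\omega(c)\le J$ is $\lesssim J\sqrt H$. The number of labels of level $\kappa$ in $\mathcal E$ is $\lesssim\sqrt H\kappa_0/\kappa$, and*

$$\sum_{e\in\mathcal E}\theta_e^{-1}\lesssim H^{3/2}\kappa_0.$$

*Proof.* In each such cell choose a state with $\omega\le2J$. Order its pulled arms by decreasing count. Call $a$ *isolated* if $|y_a-y_b|\ge40\sqrt{L/m_a}$ for every earlier arm $b$. Otherwise choose an earlier arm that violates this inequality as its parent.

Sorted by average, the isolated arms form a chain $a_1,\dots,a_r$. Round each factor $\sqrt{m_{a_j}}g_j$ up to a power of two $J_j$, so that $\prod_jJ_j\le2^KJ$. The count classes, the two orders, the parents, and the $J_j$ together have $\lesssim1$ possibilities. Fix them.

The interval of $y_{a_r}$ has $O(\sqrt{HL}/\beta)$ choices. The interval of $y_{a_{j+1}}$ has length at most $g_j$. Given that interval, the interval of $y_{a_j}$ has $O(J_j/\beta)$ choices. Given its parent's interval, each other arm has $O(\sqrt L/\beta)$ choices. Multiplication proves the first claim.

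A label of level $\kappa$ has either the initial cell or a cell reached in one pull from a cell with $\omega\le\kappa_0/\kappa$. One pull moves one average by at most $(1+2\sqrt L)/(m_a+1)$, so each cell has $\lesssim1$ successors. This proves the second claim. For the third, multiply by $H\kappa/\alpha$ and sum over levels. □

Let $\Omega(\pi,\mu)$ be the expected maximum of $\omega$ over the states that $\pi$ visits in $H$ steps before its first out-of-range reward.

**Lemma 2 (Thompson sampling has little excess precision).** *For every prior $P$ on $[0,1]^K$, Thompson sampling with prior $P$ satisfies $\mathbb E_{\mu\sim P}\,\Omega(\mathrm{TS},\mu)\lesssim1$.*

*Proof.* Let $\bar y_{a,k}$ be the average of the first $k$ rewards of arm $a$. Put $s_t(a)=\sqrt{L/\max(m_a,1)}$, using the counts before step $t$. Let $\mathcal G$ be the event that

- $|\bar y_{a,k}-\mu_a|\le\sqrt{L/k}$ for all $a$ and $k\le H$; and
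- at every step $t$, the posterior sample is within $s_t(a)$ of $y_a$ on every pulled arm.

Given the history, the sample has the same law as $\mu$. Hence $\Pr(\mathcal G^c)\le2KH(H+1)e^{-L/2}$. Since $A_t$ maximises the sample, on $\mathcal G$ we have

$$\mu_b-\mu_{A_t}\le2s_t(b)+2s_t(A_t)\quad\text{for all }b.\tag{3}$$

Let $A^\star$ be an optimal arm, selected by the same tie-breaking rule. Given the history, it has the law of $A_t$. Also $\sum_ts_t(A_t)^2\le KL(2+\log H)\le KL^2$. Thus, for a stopping time $T$ and an event $F$ determined at time $T$,

$$\mathbb E\Big[\mathbf 1_{F\cap\mathcal G}\sum_{T<t\le H}\Delta_{A_t}^2\Big]\le8\,\mathbb E\Big[\mathbf 1_F\sum_{T<t\le H}\big(s_t(A^\star)^2+s_t(A_t)^2\big)\Big]\le16KL^2\Pr(F).\tag{4}$$

Suppose that a chain with $r\ge2$ occurs on $\mathcal G$. The separation condition and $\mu\in[0,1]^K$ imply $g_j\le2$ and $m_{a_j}\ge2$. Choose powers of two with $2n_j\le m_{a_j}<4n_j$ and $\gamma_j\le g_j<2\gamma_j$. Then

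$$d_j:=\sqrt{L/\min(n_j,n_{j+1})}\le\gamma_j/10.$$

There are $\lesssim1$ possible tuples $(a_j,n_j,\gamma_j)_j$. Fix one. Let $T_j$ and $T'_j$ be the times of the $n_j$-th and $2n_j$-th pulls of $a_j$. For $j<r$, define

$$E_j=\{T'_j<T_{j+1}\le H,\ \ \bar y_{a_{j+1},n_{j+1}}-\bar y_{a_j,n_j}\ge0.6\gamma_j\}.$$

On $\mathcal G$, a chain with this tuple implies every $E_j$. Indeed, $\mu_{a_{j+1}}-\mu_{a_j}\ge\gamma_j-2d_j\ge8d_j$, which gives the inequality between the averages. If $T_{j+1}<T'_j$, then (3) at time $T'_j$ would bound this gap by $4d_j$, a contradiction.

Put $F_j=E_1\cap\dots\cap E_j$, with $F_0$ the sure event. The event $F_{j-1}$ is determined at time $T_j$. On $F_j\cap\mathcal G$, arm $a_j$ has gap at least $\gamma_j/3$ and is pulled at least $n_j$ times after $T_j$. By (4) and Markov's inequality,

$$\Pr(F_j)\le\min\Big\{1,\frac{144KL^2}{n_j\gamma_j^2}\Big\}\Pr(F_{j-1})+\Pr(\mathcal G^c).$$

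The product of the chain is at most $\prod_{j<r}4\sqrt{n_j}\gamma_j$, and each $\sqrt{n_j}\gamma_j\ge1$. This tuple therefore contributes at most $(576KL^2)^K$ to the expectation, plus a negligible term. Sum over tuples. The contribution of $\mathcal G^c$ is negligible because $\omega\le(3\sqrt{HL})^K$. □

Inequality (4) is also valid with $L=10\log H$. For $H\ge K$, it gives

$$\mathbb E\sum_t\Delta_{A_t}^2=O(K\log^2H),\qquad R_{\rm TS}(P)=O(\sqrt{KH}\log H).\tag{5}$$

## C Proof of the Upper Bound

### C.1 Transferring Observations Between Policies

For fixed $\mu$, let $n_\pi(e)$ be the expected number of steps with label $e$ in a free run of $\pi$.

**Lemma 3.** *We have $w_\pi(e)\le2H$. Whenever both denominators are positive,*

$$\frac{n_\pi(e)}{w_\pi(e)}=(1+O(\alpha))\frac{n_{\pi'}(e)}{w_{\pi'}(e)}+O(e^{-L/2}).$$

*Proof.* Put $d(m,y)^2=\sum_am_a(y_a-\mu_a)^2$ and $f=e^{-d^2/2}$. The likelihood ratio of a history under $\mu$ against zero means is $f(m,y)\exp(\frac12\sum_am_ay_a^2)$. Hence $n_\pi(e)/w_\pi(e)$ is an average of $f$ over the cell of $e$.

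Two states in one cell satisfy $d'\le(1+\beta)d+2\beta\sqrt K$. If $d\le\sqrt L$, this gives $d'^2-d^2\le8\beta L=8\alpha$. In every case, therefore, $f\le e^{4\alpha}f'+e^{-L/2}$. This inequality and its symmetric version prove the comparison.

The likelihood identity holds for all $\mu\in\mathbb R^K$. Taking $\mu=y$ for a state in the cell gives $f\ge e^{-4\alpha}$ throughout it. Since $n_\pi(e)\le H$, we obtain $w_\pi(e)\le2H$. □

### C.2 One User

Fix $\mu$ and the current policy $\pi_i$. The *side data* are $B$, $Z$, and the audit of the third part of the measured session. The pair $(B,Z)$, the audit, and the free run are independent.

Put $\rho=\sqrt{L/h}\le\kappa_*/5$. Call the side data *good* if $|Z-\mu_B|\le\rho$ and every average in each phase $\kappa$ is within $\kappa/4$ of its mean. This fails with probability $O(KLe^{-L/2})$.

**Lemma 4.** *For good side data, the audit through phase $\kappa$ has regret at most $Q/(8\kappa)$, and*

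$$\hat\Delta_a/2\le\Delta_a\le3\hat\Delta_a+2\kappa_*,\qquad 0\le Z_\kappa-Z\le\Delta_B,\qquad |Z_\kappa-\mu^\star|\le\min(3\kappa,\Delta_B+\rho).$$

*Proof.* Optimal arms survive. An arm eliminated in phase $\kappa$ has gap at least $\kappa/2$, and a survivor has gap at most $3\kappa/2$. Arms entering that phase thus have gap at most $3\kappa$. This gives the bounds on $\Delta_a$. It also bounds the audit regret by $102KL/\kappa\le Q/(8\kappa)$.

For all levels, $\mu^\star-3\kappa\le\ell_\kappa\le\mu^\star-\kappa$. In particular, $\ell_\kappa-Z\le\Delta_B+\rho-\kappa\le\Delta_B$. The remaining claims follow from $Z_\kappa=\max(Z,\ell_\kappa)$. □

For a guarded run of any policy $\pi$, let $S$ be the sum of the gaps of the arms chosen by $\pi$. Let $\kappa_{\rm end}$ be the last value of $\kappa'$. Define

$$G(\pi)=\mathbb E\Big[S+\frac{Q}{2\kappa_{\rm end}}\Big],\qquad G^+(\pi)=\mathbb E\Big[S+\frac{2Q}{\kappa_{\rm end}}\Big],\qquad V=LH\,\mathbb E\Delta_B.$$

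We omit negligible terms from now on.

Let $U$ be the regret of an ordinary session of $\pi_i$. The remaining pulls cost at most $2H\kappa_*=Q/(8\kappa_*)$ after a halt, and at most $3hS/H'$ in conditional expectation otherwise. Also $h\,\mathbb E\Delta_B\le U$. With Lemma 4, these facts give

$$U\le(1+12\eta)G(\pi_i),\qquad V\le(2L/\eta)G(\pi_i).\tag{6}$$

Each part of a measured session has expected regret at most $U$. The user's expected regret is therefore at most $(1+2\eta)U$.

Let $\bar c(e)$ be the expectation, over the side data, of $\chi(e)$ times the bracket in (1), with $r_t$ replaced by the mean of the label's arm. Labels are determined before their rewards, so $\mathbb E\,C(e)=n_{\pi_i}(e)\bar c(e)$.

**Lemma 5 (Mean costs).** *Put $b_0=H'\,\mathbb E(Z_{\kappa_0}-\mu^\star)-Q/\kappa_0$. For every policy $\pi$,*

$$G(\pi)-\alpha V\le\sum_en_\pi(e)\bar c(e)-b_0\le G^+(\pi)+\alpha V,$$

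$$\sum_en_\pi(e)|\bar c(e)|\le G^+(\pi)+2V.$$

*Proof.* The first sum is the expected total cost of a guarded run of $\pi$, with the baseline still generated by $\pi_i$. We have $|\tau_{e_t}-(H'-t)|\le\beta H$. The level changes at most $L$ times, and each change moves the baseline by at most $\Delta_B$. Replacing $\tau_{e_t}$ by $H'-t$ thus changes the expectation by at most $\beta V\le\alpha V$.

After this replacement the costs telescope. If the run has $\tau$ steps and rewards are replaced by their means, the total is

$$H'(Z_{\kappa_0}-\mu^\star)-\frac Q{\kappa_0}+S+\frac Q{\kappa_{\rm end}}+(H'-\tau)(\mu^\star-Z_{\kappa_{\rm end}}).$$

If all rewards are in range, the last term vanishes unless the run halts. After a halt, its absolute value is at most $3H\kappa_*\le Q/(2\kappa_{\rm end})$. This proves the first claim.

For the second, write

$$Z_\kappa-\mu_a=\Delta_a+(Z-\mu_B)+(Z_\kappa-Z-\Delta_B).$$

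The middle term has mean zero and is independent of $\chi(e)$, so it contributes nothing to $\bar c(e)$. The last term has absolute value at most $\Delta_B$. Taking absolute values of the remaining terms and summing along the run gives at most $S+H\Delta_B+LH\Delta_B+Q/\kappa_{\rm end}$. □

**Lemma 6 (Size of costs).** *The reset in Algorithm 1 has probability at most $\mathrm{poly}(NHL)e^{-L/2}$, and*

$$\sum_e\theta_e\,\mathbb E\,C(e)^2\le O(\alpha/\eta)\,\big(G(\pi_i)+V\big).$$

*Proof.* Let label $e$, with arm $a$ and level $\kappa$, be executed $N_e$ times. Then $N_e\le\underline m_a+1$, because each execution increases $m_a$ within one class. If $\kappa'\ne\kappa$, then $N_e\le1$. On good side data, split $C(e)$ into five terms.

1. *Regret.* Safety and Lemma 4 give $N_e\Delta_a\le6H\kappa/\eta$. The squares of these terms, weighted by $\theta_e$, sum to at most $6\alpha S/\eta$.
2. *Baseline error.* We have $N_e|Z_\kappa-\mu^\star|\le3H\kappa$ and $(Z_\kappa-\mu^\star)^2\le6\kappa\Delta_B+2\rho^2$. Since $H\rho^2\le Q$, the weighted squares sum to $O(\alpha)(H\Delta_B+Q/\kappa_{\rm end})$.
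3. *Baseline change.* This term has absolute value at most $H\min(\Delta_B,6\kappa)$ and occurs at most $L$ times. The weighted squares sum to $O(\alpha LH\Delta_B)$.
4. *Audit charge.* This term is at most $Q/\kappa_*\le16H\kappa$. The weighted squares sum to at most $16\alpha Q/\kappa_{\rm end}$.
5. *Reward noise.* This term is a martingale sum with second moment $\mathbb EN_e$. The expected weighted squares sum to at most $\alpha\,\mathbb E(1/\kappa_{\rm end})$. Its absolute value is at most $\sqrt{HL}\le H\kappa$, except with probability $2e^{-L/2}$.

Adding these bounds proves the moment estimate. Outside the exceptional events, every label satisfies $|\theta_eC(e)|=O(\alpha/\eta)\le\eta/2$, so no reset occurs. □

### C.3 Summing over Users

**Lemma 7 (Log-barrier inequality).** *Put $z_{i,e}=\theta_ew_{i,e}\hat c_{i,e}$. For every $u\in\mathcal W$,*

$$\sum_i\langle w_i-u,\hat c_i\rangle\le\log(2|\mathcal E|NH)\sum_e\theta_e^{-1}+\sum_{i,e}z_{i,e}^2/\theta_e.$$

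*Proof.* First-order optimality gives

$$\langle w_{i+1}-u,\hat c_i\rangle\le D_\Psi(u,w_i)-D_\Psi(u,w_{i+1})-D_\Psi(w_{i+1},w_i).$$

The algorithm ensures $|z_{i,e}|\le1/2$. For such $z$,

$$\sup_{v>0}\{z(1-v)-(v-1-\log v)\}=z-\log(1+z)\le z^2.$$

Hence $\langle w_i-w_{i+1},\hat c_i\rangle-D_\Psi(w_{i+1},w_i)\le\sum_ez_{i,e}^2/\theta_e$. Add the two inequalities and telescope. Finally, $D_\Psi(u,w_1)\le\Psi(u)-\Psi(w_1)$, which is bounded using (2). □

**Lemma 8 (Comparison with any policy).** *For every fixed sequence of at most $N$ users and every policy $\pi$, Algorithm 1 satisfies*

$$\mathrm{BR}\le(1+O(\eta))\sum_iR(\pi,\mu_i)+(L/\eta)^{C(K)}\Big(H^{3/2}\kappa_0+\frac1{\kappa_0}\sum_i\Omega(\pi,\mu_i)\Big).$$

*Proof.* Let $\pi^u$ follow $\pi$ with probability $1-\zeta$ and $\pi^\circ$ otherwise, and put $u=w_{\pi^u}$. Condition on the past before user $i$. A subscript $i$ indicates that $G$ or $G^+$ is evaluated at $\mu_i$.

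By Lemma 6 and (2), the reset has a negligible effect. Lemmas 3 and 5 give

$$\mathbb E\langle w_i,\hat c_i\rangle\ge b_0+G_i(\pi_i)-\alpha V,$$

$$\mathbb E\langle u,\hat c_i\rangle=\sum_e\frac{u_e}{w_{i,e}}n_{\pi_i}(e)\bar c(e)\le b_0+(1+O(\alpha))G_i^+(\pi^u)+O(\alpha V).$$

The same $b_0$ occurs in both lines. A session is measured with probability $\eta$, so Lemma 6 and (6) give

$$\mathbb E\sum_ez_{i,e}^2/\theta_e\le O(\alpha/\eta^2)\big(G_i(\pi_i)+V\big)\le O(\eta)\,G_i(\pi_i).$$

Likewise $\alpha V\le O(\eta)G_i(\pi_i)$. Lemmas 7 and 1 now yield

$$(1-O(\eta))\sum_i\mathbb E\,G_i(\pi_i)\le(1+O(\eta))\sum_iG_i^+(\pi^u)+(L/\eta)^{C(K)}H^{3/2}\kappa_0.\tag{7}$$

Every policy has $G_i^+\le H+2Q/\kappa_*\lesssim H$. Replacing $\pi^u$ by $\pi$ therefore changes the right-hand side by $\lesssim1$.

It remains to bound $G_i^+(\pi)$. If the run reaches an unsafe pair, then some arm satisfies $S\ge\underline m_a\hat\Delta_a/2>H\kappa_*/(2\eta)$. In that case $2Q/\kappa_{\rm end}=32H\kappa_*\le64\eta S$. Otherwise the level rule gives $\kappa_{\rm end}\ge\kappa_0/(2\max_t\omega(c_t))$. The guarded run is a prefix of the full run of $\pi$, so

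$$G_i^+(\pi)\le(1+64\eta)R(\pi,\mu_i)+4Q\,\Omega(\pi,\mu_i)/\kappa_0.$$

Substitute this into (7), and use $Q=O(KL/\eta)$. By (6), the expected regret of user $i$ is at most $(1+O(\eta))\mathbb E\,G_i(\pi_i)$. □

**Proof of Theorem 1.** If $N\le XD\sqrt H$, run the full audit on each user and then commit to a survivor. By Lemma 4, the total regret is $\lesssim N\sqrt H$.

Otherwise let $\kappa_0$ be the smallest power of two that is at least

$$\max\big\{2\kappa_*,\ H^{-3/4}\sqrt{N/(XD)}\big\}.$$

Condition on the user sequence. The assignment of users to the $XD$ copies is then fixed. Apply Lemma 8 to each copy, with $\pi$ equal to TP-TS for its context. Sum over copies, and in the i.i.d. environment average over the sequence.

In both environments the regrets of TP-TS sum to $NR_{\rm TS}(P)$. By Lemma 2, applied to each conditional prior, the terms $\Omega$ sum to $\lesssim N$. The additive term is therefore

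$$\lesssim XDH^{3/2}\kappa_0+N/\kappa_0\lesssim H^{3/4}\sqrt{XDN}.$$

Rescaling $\eta$ by an absolute constant completes the proof. □

## D Proofs of the Lower Bounds

We use one property of Thompson sampling in both constructions. Let $g$ be a function of the user's latent variables, let $\tilde g$ be its value in the posterior sample, and let $\hat g$ be any estimator based on the history. Since $g$ and $\tilde g$ have the same conditional law,

$$\Pr(\tilde g\ne g)\le2\Pr(\hat g\ne g).\tag{8}$$

**Proof of Theorem 2.** Put

$$c_0=(4104\lambda)^{-1/2},\qquad M=\max\{1,\lfloor c_0\sqrt H\rfloor\},\qquad \varepsilon=\frac{\min\{1,\sqrt{XM/N}\}}{8\sqrt H}.$$

For a table $\xi\in\{1,2\}^{X\times M}$, define a population by drawing $(x,v)$ uniformly from $[X]\times[M]$. Arms $a=1,2$ have means $v/(2M)+\varepsilon\mathbf 1\{a=\xi_{x,v}\}$. All other arms have mean zero.

*The reference.* TP-TS pulls only the first two arms. If $M=1$, its regret is zero. Otherwise estimate $v$ by rounding the average of the first $t$ rewards to the nearest level. Since $\varepsilon\le1/(8M)$, this fails with probability at most $2e^{-t/(128M^2)}$. By (8),

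$$R_{\rm TS}\le\varepsilon\Big(1+4\sum_{t\ge1}e^{-t/(128M^2)}\Big)\le513\,\varepsilon M^2\le\frac{\varepsilon H}{8\lambda}.$$

*The learner.* Draw $\xi$ uniformly, and reveal all pairs $(x_i,v_i)$. Let $N_i$ count the users with the same pair as user $i$. Flipping the corresponding table entry changes the law of the entire interaction by Kullback–Leibler divergence at most $N_iH\varepsilon^2/2$.

By Pinsker's inequality, each pull for user $i$ is suboptimal with conditional probability at least $\frac12-\frac14\varepsilon\sqrt{N_iH}$. Since $\mathbb EN_i\le1+N/(XM)$, the unconditional probability is at least $1/4$. Some table therefore has $\mathrm{BR}\ge\varepsilon NH/4$, and

$$\mathrm{BR}-\lambda NR_{\rm TS}\ge\frac{\varepsilon NH}8=\frac1{64}\min\{N\sqrt H,\sqrt{XMNH}\}.$$

The bound $M\ge c_0\sqrt H/2$ completes the proof. □

**Proof of Corollary 3.** The first claim is Theorem 2 with $\lambda=1$. For the second, apply Theorem 1 with $\eta=\log^{-2}H$. By (5),

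$$\frac{\mathrm{MTR}}{N\sqrt H}\le O\Big(\frac{\sqrt K}{\log H}\Big)+\log^{3C}(NH)\Big(\frac{\sqrt H}{N}\Big)^{1/2}.$$

This tends to zero in the stated range when $C'>6C$. □

**Proof of Proposition 4.** Put $k=K/2$, $\delta=1/200$, and $\varepsilon=\delta/\sqrt H$. Arrange the arms in $k$ pairs, and fix a table $\xi:\{0,1\}^k\to[k]$. A user has independent uniform variables $v\in\{0,1\}^k$ and $F\in\{0,1\}$. In pair $j$, the arm selected by $v_j$ has mean $1/2$ and the other has mean zero. If $F=1$, the selected arm in pair $\xi(v)$ receives an additional $\varepsilon$. By Pinsker's inequality, changing one user's $F$ changes the law of any interaction by at most $\delta$ in total variation.

*The learner.* Draw $\xi$ uniformly, and let $N\le\delta2^k$. With probability at least $1-\delta$, no other user shares a given user's $v$. In that case, when $F=0$, the interaction is independent of $\xi(v)$. Given $F=1$, each pull is therefore optimal with probability at most $1/k+2\delta$. For some table, the average regret per user is at least $\varepsilon H(7/16-\delta)$.

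*The reference.* Fix any table, and let $p_t$ be the posterior probability of $F=1$. The total-variation bound gives $\mathbb E|p_H-1/2|\le\delta$. By Doob's inequality, $p_t$ leaves $[1/3,2/3]$ with probability at most $6\delta$.

Until then, TP-TS chooses each pair with probability at least $1/(3k)$ per step. Each pull in a pair tests its bit with constant signal. After $t_0=O(k\log H)$ steps, some estimator therefore recovers $v$ with error probability at most $7\delta$.

At each later step, (8) shows that both $F=1$ and the posterior sample equals $(v,1)$ with probability at least $\mathbb Ep_t^2-14\delta\ge1/4-14\delta$. A pull thus has gap $\varepsilon$ with probability at most $1/4+14\delta$. By (5), pulls of zero-mean arms cost $O(K\log^2H)$ in total. Hence

$$R_{\rm TS}\le\varepsilon H(1/4+14\delta)+O(K\log^2H).$$

The multi-task regret per user is at least $\delta\sqrt H/10-O(K\log^2H)$. This is at least $c\sqrt H$ when $H\ge K^C$ and $C$ is large enough. □
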